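\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\risk}{\mathcal R}

\title{An Elementary Proof of the Wasserstein Error Bound for Transport-Signature Reduced-Order Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Density-valued solutions of parametrized PDEs can be approximated by expanding their transport signatures in a small basis and learning the coefficients with a neural network. Yu, Hu, Li, Tong, Yang and Shen bounded the mean-squared Wasserstein error of this model, using a general theorem on deep network regression on manifolds. We give a short proof that uses no approximation or regression theorem. The deterministic errors are separated by the Pythagorean identity, each coefficient is approximated by a minimum of cones, and the sampling error is controlled by the inequality $e^{-y}\le 1-y+y^2/2$. The proof also removes the term $D/n$ from the bound, where $D$ is the ambient dimension of the parameter and $n$ is the number of training samples.
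\end{abstract}

\section{Introduction}

Linear reduced-order models (ROMs) perform poorly on families of densities whose main variation is displacement. Yu et al.~\cite{Yu} address this by representing each density through a \emph{transport signature}, a transform of its Kantorovich potential. They select $r$ signatures as a basis, fit coefficients on a spatial grid, and train a network to predict the coefficients from the parameter. Their main result \cite[Theorem~2]{Yu} bounds the mean-squared $W_2$ error by the sum of a low-rank term, a discretization term and a statistical term. For $n$ samples on a $d$-dimensional manifold in $\R^D$, the last term has order $(n^{-2/(2+d)}+D/n)\log^3 n$.

The proof in \cite{Yu}, which is the only one we know of, consists of five lemmas and an appeal to the regression theorem of Chen, Jiang, Liao and Zhao~\cite{Chen}. Most of the difficulty lies in that theorem. Its proof uses an atlas of tangent projections and a partition of unity. It builds separate subnetworks to identify charts, evaluate Taylor polynomials and multiply the results, and it then analyzes regression with sub-Gaussian noise. The theorem also concerns scalar minimizers, whereas the coordinates of a jointly trained network need not minimize their separate risks.

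In this paper, we prove the bound in full from three elementary lemmas. Two features of the problem allow this. First, only Lipschitz regularity of the coefficients is used, so a minimum of cones approximates them well enough, and a ReLU network computes such a minimum exactly. Second, the labels are noiseless, so the statistical step needs only a lower tail estimate for nonnegative variables, which applies directly to the vector-valued loss. The same estimate shows that the cones need to read only $O(\log n)$ of the $D$ input coordinates. This is why the term $D/n$ disappears.

Each tool has a precedent. The minimum of cones is McShane's extension formula~\cite{McShane}. It was realized by ReLU networks on cubes by Beck, Jentzen and Kuckuck~\cite{BJK}, and recently by Hong, Ghoukasian and Kratsios~\cite{HGK}. On manifolds, the input dimension is often reduced by a dense random projection~\cite{SYZ,JSLH}. We sample coordinates after a change of density instead, in the manner of Schechtman~\cite{Schechtman}. The exponential inequality is the one behind Maurer's tail bound~\cite{Maurer}. It leads to a nonexact oracle inequality in the sense of~\cite{LM}, for which we count networks by rounding their weights as in~\cite{SH}. The orthogonal splitting is familiar from discrete least squares~\cite{CDL}. From \cite{Yu} we retain, and reprove, three short steps: the coupling bound, the quadrature estimate for products of signatures, and the determinant estimate.

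One point of the original statement needs care. It allows any output bound $R\ge R_a$ for the network, where $R_a$ is an explicit threshold, but its proof evaluates the regression bound at $R=R_a$. We cover every $R\ge R_a$, with a factor $(R/R_a)^2$ in the constant. Remark~\ref{rem:R} shows that the constant cannot be independent of $R$.

Section~\ref{sec:background} collects notation for the manifold and the networks, and Section~\ref{sec:rom} recalls the model. The theorem is stated and proved in Section~\ref{sec:theory}, and Section~\ref{sec:conclusion} discusses its scope.

\section{Background}\label{sec:background}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm, and $y_+=\max\{y,0\}$.

\subsection{The parameter manifold}

Let $\M\subseteq[-b,b]^D$ be a compact, connected, $d$-dimensional Riemannian submanifold, possibly with boundary or corners, with geodesic distance $d_\M$. There is a constant $C_\M\ge1$ such that $d_\M(\mu,\nu)\le C_\M|\mu-\nu|$ and such that, for every $N\ge1$, some points $z_1,\dots,z_N\in\M$ satisfy
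\begin{equation}\label{eq:net}
\min_{1\le i\le N}|\mu-z_i|\le C_\M N^{-1/d}\qquad\text{for all }\mu\in\M.
\end{equation}
Both standard facts follow by covering $\M$ with finitely many neighborhoods that are bi-Lipschitz images of a $d$-dimensional cube.

We need one more constant of $\M$. Let $u_2,\dots,u_k$ be a smallest family of unit secants $(\mu-\nu)/|\mu-\nu|$ such that every unit secant $v$ lies within distance $1$ of some $u_j$, that is, $u_j\cdot v\ge\frac12$. It is finite because the sphere is compact. Add $u_1=D^{-1/2}(1,\dots,1)$, and set
\[
\beta:=\frac1{2\sqrt k},\qquad w_\ell:=\Big(\frac1k\sum_{j=1}^k u_{j,\ell}^2\Big)^{1/2},\quad \ell=1,\dots,D.
\]
Since $w_\ell\ge2\beta|u_{j,\ell}|$ for every $j$, we have
\begin{equation}\label{eq:w}
\sum_\ell w_\ell^2=1,\qquad w_\ell\ge\frac{2\beta}{\sqrt D},\qquad \sum_\ell w_\ell|v_\ell|\ge\beta\quad\text{for every unit secant }v.
\end{equation}
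Neither $C_\M$ nor $\beta$ changes when $\M$ is moved rigidly or placed in a larger Euclidean space. We shall not need quantitative bounds on them; covering bounds for secants in terms of dimension, reach and volume are given in \cite[Theorem~4.4]{IST}.

\subsection{ReLU networks}

A network with $L$ layers is a composition of $L$ affine maps, with $y\mapsto y_+$ applied entrywise between consecutive maps. Its parameters are its weights and biases, and its width is the largest output dimension of these maps. The class $\mathcal N=\mathcal N_r(R,\kappa,L,p,K)$ consists of the maps $S:\M\to\R^r$ with $\sup_\M|S|\le R$ that are computed by a network with at most $L$ layers, width at most $p$, and at most $K$ nonzero parameters, all in $[-\kappa,\kappa]$. The output bound may also be imposed entrywise; see Remark~\ref{rem:entry}.

\section{ROM based on optimal transport}\label{sec:rom}

We recall the construction of \cite{Yu}. Let $Q$ be a probability measure on $\M$. Let $\Omega$ be a cube with normalized Lebesgue measure $dx$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$.

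\paragraph{Offline stage.}
Fix a reference density $\bar\rho$ on $\Omega$. For $\mu\in\M$, the solution $\rho(\mu)$ is a probability measure on $\Omega$, and its mean-zero Kantorovich potential $\phi(\mu)$ satisfies $\rho(\mu)=(I-\nabla\phi(\mu))_\#\bar\rho$. With $\mathcal L=\nabla\cdot(\bar\rho\nabla)$ under Neumann conditions, the transport signature is $\bPsi(\mu,\cdot):=(I-\mathcal L)^{1/2}\phi(\mu)$. The quadratic form of $I-\mathcal L$ is
\begin{equation}\label{eq:form}
\|(I-\mathcal L)^{1/2}f\|^2=\|f\|^2+\int_\Omega|\nabla f|^2\,d\bar\rho .
\end{equation}

Take a grid $x_1,\dots,x_m\in\Omega$ with fill distance $h_x$, and a finite subset of $\M$ with geodesic fill distance $h_\mu$. From these two sets select $J_x=\{\zeta_1,\dots,\zeta_r\}$ and $I_\mu=\{\nu_1,\dots,\nu_r\}$ so as to maximize $|\det\bPsi(I_\mu,J_x)|$. The reduced basis is $\psi=(\psi_1,\dots,\psi_r)^\top$ with $\psi_s=\bPsi(\nu_s,\cdot)$. Let $\langle f,g\rangle_m=\frac1m\sum_{i}f(x_i)g(x_i)$, with seminorm $\|\cdot\|_m$, and let $a_m(\mu)$ be the minimizer of $\|\bPsi(\mu,\cdot)-y^\top\psi\|_m$ over $y\in\R^r$.

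With the basis and grid fixed, draw $\mu^1,\dots,\mu^n$ independently from $Q$, and put
\[
\risk(S):=\int_\M|S-a_m|^2\,dQ,\qquad \risk_n(S):=\frac1n\sum_{j=1}^n|S(\mu^j)-a_m(\mu^j)|^2 .
\]
The learned map $\widehat a_m$ is any measurably chosen minimizer of $\risk_n$ over $\mathcal N$.

\paragraph{Online stage.}
At a new parameter $\mu$, the model returns
\[
\widehat\rho^{\,r}_{n,m}(\mu):=(I-\nabla\widehat\phi(\mu))_\#\bar\rho,\qquad
\widehat\phi(\mu):=(I-\mathcal L)^{-1/2}\big(\widehat a_m(\mu)^\top\psi\big).
\]

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Assumptions}

The following are Assumptions 2--4 of \cite{Yu}. That paper also assumes that $\M$ has positive reach $\tau_\M$ and that $Q$ has a density bounded above and below. We make no use of these two conditions.

\begin{assumption}[Regularity]\label{as:reg}
The kernel $\bPsi$ is bounded in absolute value by $U$ and is $L_\bPsi$-Lipschitz on the product of $(\M,d_\M)$ and $\Omega$. The maximum $\Delta_r^{\rm cont}$ of $|\det\bPsi(I',J')|$ over $r$-point sets $I'\subset\M$ and $J'\subset\Omega$ is positive.
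\end{assumption}

\begin{assumption}[Basis and quadrature]\label{as:quad}
The Gram matrix $\int_\Omega\psi\psi^\top dx$ has smallest eigenvalue $\gamma_r>0$ and largest eigenvalue $\Gamma_r$. For all Lipschitz $f$,
\[
\Big|\int_\Omega f\,dx-\frac1m\sum_{i=1}^m f(x_i)\Big|\le C_{\rm quad}\operatorname{Lip}(f)\,h_x,
\qquad\text{and}\qquad
h_x\le\frac{\gamma_r}{4C_{\rm quad}\,rUL_\bPsi}.
\]
\end{assumption}

\begin{assumption}[Low rank]\label{as:rank}
For some $\theta\in(0,1]$, the selected points satisfy
\begin{equation}\label{eq:volume}
|\det\bPsi(I_\mu,J_x)|\ge\theta\,\Delta_r^{\rm cont},
\end{equation}
and
\[
\sup_{\mu,x}\big|\bPsi(\mu,x)-\bPsi(\mu,J_x)\bPsi(I_\mu,J_x)^{-1}\psi(x)\big|
\le\varepsilon_r:=\frac{C(r+1)}{\theta}\,\sigma_{r+1}(\bPsi).
\]
Here $C$ is a constant, and $\sigma_{r+1}(\bPsi)$ is the $(r+1)$th singular value of the integral operator $L^2(\Omega)\to L^2_Q(\M)$ with kernel $\bPsi$.
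\end{assumption}

The \emph{Lipschitz radius} $\Lambda$ of the coefficients is the largest of the sup norms and the $d_\M$-Lipschitz constants of $a_{m,1},\dots,a_{m,r}$. Lemma~\ref{lem:det} bounds it uniformly in $m$.

\subsection{Main Result}

We first note two inequalities. The maps $I-\nabla\phi(\mu)$ and $I-\nabla\widehat\phi(\mu)$ push $\bar\rho$ forward to a coupling of the true and reconstructed measures. Hence, by \eqref{eq:form},
\begin{equation}\label{eq:coupling}
W_2^2\big(\rho(\mu),\widehat\rho^{\,r}_{n,m}(\mu)\big)
\le\int_\Omega|\nabla\phi(\mu)-\nabla\widehat\phi(\mu)|^2d\bar\rho
\le\|\bPsi(\mu,\cdot)-\widehat a_m(\mu)^\top\psi\|^2 .
\end{equation}
Next, let $Y_1,\dots,Y_t$ be independent copies of a variable $Y\ge0$ with $\E Y^2\le\E Y<\infty$. From $e^{-y}\le1-y+y^2/2$ we get $\E e^{-Y}\le1-\frac12\E Y\le e^{-\E Y/2}$, and so
\begin{equation}\label{eq:exp}
\E\exp\Big(\frac t2\,\E Y-\sum_{j=1}^tY_j\Big)\le1 .
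\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:reg}--\ref{as:rank} hold and let $n\ge2$. Put $n_*=n^{d/(2+d)}$ and $q=\lceil\log_2(nD)\rceil$. Fix $\alpha\ge2$, and take any network parameters with
\begin{equation}\label{eq:size}
R\ge R_a:=\frac{2\sqrt r\,U^2}{\gamma_r},\qquad \kappa\ge\max\{1,b\},\qquad
\frac L{q+2},\ \frac p{rn_*},\ \frac K{rn_*q}\in[1,\alpha].
\end{equation}
Then
\begin{equation}\label{eq:main}
\E\int_\M W_2^2\big(\rho(\mu),\widehat\rho^{\,r}_{n,m}(\mu)\big)\,dQ(\mu)
\le\varepsilon_r^2+2C_1\Gamma_rh_x^2+2c_0\Gamma_r\,rR^2\,n^{-\frac2{2+d}}\log^3(nD),
\end{equation}
where $C_1=32r^2C_{\rm quad}^2U^4L_\bPsi^2/\gamma_r^3$, and $c_0$ depends only on $d,C_\M,\beta,\Lambda,\kappa,\alpha$. In addition, \eqref{eq:volume} holds with
\begin{equation}\label{eq:theta}
\theta=1-\frac{r^{r/2+1}U^{r-1}L_\bPsi(h_\mu+h_x)}{\Delta_r^{\rm cont}}
\end{equation}
whenever this number is positive.
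\end{theorem}

This contains \cite[Theorem~2]{Yu}. The sizes in \eqref{eq:size} have the orders prescribed there, namely $L=\tilde O(\frac{\log n}{2+d})$, $p=\tilde O(rn_*)$ and $K=\tilde O(\frac r{2+d}n_*\log n)$, where $\tilde O$ hides factors of $d$ and $\log D$. The choice $\kappa=\max\{1,b\}$ is $O(\max\{1,b,\sqrt d,\tau_\M^2\})$. Finally, $\log(nD)\le(1+2\log D)\log n$, so the right side of \eqref{eq:main} is at most the bound of \cite{Yu},
\begin{equation}\label{eq:old}
\frac{4C^2(r+1)^2\sigma_{r+1}^2(\bPsi)}{\theta^2}+4C_1\Gamma_rh_x^2
+2c\,\Gamma_r\frac{r^2U^4}{\gamma_r^2}\Big(n^{-\frac2{2+d}}+\frac Dn\Big)\log^3n,
\end{equation}
with $c=4c_0(R/R_a)^2(1+2\log D)^3$.

The proof has three parts. We reduce the error to $\risk(\widehat a_m)$, exhibit one network of small risk, and show that $\widehat a_m$ does nearly as well as any network. Below, $\lesssim$ hides only constants depending on $d,C_\M,\beta,\Lambda,\kappa,\alpha$.

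\paragraph{$\bullet$ Low-rank and discretization errors.}
The least-squares residual is orthogonal to the basis on the grid, and therefore nearly orthogonal to it in $L^2(\Omega)$.

\begin{lemma}[Deterministic error]\label{lem:det}
Let $A=U\sqrt{2/\gamma_r}$. Then $1\le\sqrt rA\le R_a$, the map $a_m$ satisfies $|a_m|\le A$ and is $L_\bPsi\sqrt{2/\gamma_r}$-Lipschitz, and for all $\mu\in\M$ and $y\in\R^r$,
\[
\|\bPsi(\mu,\cdot)-y^\top\psi\|^2\le\varepsilon_r^2+2C_1\Gamma_rh_x^2+2\Gamma_r|y-a_m(\mu)|^2 .
\]
\end{lemma}

\begin{proof}
Since $\gamma_r\le\|\psi_1\|^2\le U^2$, we have $A\ge1$ and $\sqrt rA\le\sqrt rA^2=R_a$.

A product of two signatures is $2UL_\bPsi$-Lipschitz. So $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_m$ differ on any pair of signatures by at most $\eta:=2C_{\rm quad}UL_\bPsi h_x\le\gamma_r/(2r)$. For $v\in\R^r$ this gives
\[
\|v^\top\psi\|_m^2\ge\gamma_r|v|^2-\eta|v|_1^2\ge\tfrac12\gamma_r|v|^2 .
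\]
Least-squares projection is linear and does not increase $\|\cdot\|_m$. Applying it to $\bPsi(\mu,\cdot)$ and to $\bPsi(\mu,\cdot)-\bPsi(\nu,\cdot)$ proves the two claims about $a_m$.

Let $e=\bPsi(\mu,\cdot)-a_m(\mu)^\top\psi$, and let $v^\top\psi$ be its $L^2(\Omega)$ projection onto $V=\operatorname{span}\{\psi_s\}$. As $\langle e,v^\top\psi\rangle_m=0$,
\[
\|v^\top\psi\|^2=\langle e,v^\top\psi\rangle\le\eta\,(1+|a_m(\mu)|_1)\,|v|_1\le2r\eta A\gamma_r^{-1/2}\|v^\top\psi\| .
\]
Thus $\|v^\top\psi\|^2\le4r^2\eta^2A^2/\gamma_r\le C_1\Gamma_rh_x^2$. By the Pythagorean identity,
\[
\|\bPsi(\mu,\cdot)-y^\top\psi\|^2=\operatorname{dist}(\bPsi(\mu,\cdot),V)^2+\|v^\top\psi+(a_m(\mu)-y)^\top\psi\|^2 .
\]
The first term is at most $\varepsilon_r^2$ by Assumption~\ref{as:rank}. The second is at most $2\|v^\top\psi\|^2+2\Gamma_r|y-a_m(\mu)|^2$.
\end{proof}

\paragraph{$\bullet$ Network approximation error.}
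We apply McShane's formula with a weighted $\ell^1$ distance on a few random coordinates. The randomization serves only to control the dependence on $D$.

\begin{lemma}[Approximation error]\label{lem:approx}
There is $n_0\lesssim1$ such that, for $n\ge n_0$, some $S\in\mathcal N$ satisfies $\risk(S)\lesssim r\,n^{-2/(2+d)}\log^2n$.
\end{lemma}

\begin{proof}
Put $\lambda=C_\M\Lambda$, $t=\lceil8\beta^{-2}\log n\rceil$ and $N=\lfloor n_*/(64t)\rfloor$. Choose $n_0$ so that $N\ge1$ and $n\ge2\lambda$ for all $n\ge n_0$.

\emph{The distance.} Draw independent indices $\ell_1,\dots,\ell_t$ with $\mathbb P(\ell_j=\ell)=w_\ell^2$, and define
\[
|v|_*:=\frac4{\beta^2t}\sum_{j=1}^tY_j,\qquad Y_j:=\frac{\beta|v_{\ell_j}|}{w_{\ell_j}} .
\]
For a unit secant $v$, \eqref{eq:w} gives $\E Y_j^2=\beta^2\le\E Y_j$. If $|v|_*<1$, the exponent in \eqref{eq:exp} exceeds $\beta^2t/4\ge2\log n$. By Markov's inequality, convexity and homogeneity, every difference $v$ of two points of $\M$ satisfies
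\begin{equation}\label{eq:star}
\mathbb P(|v|_*<|v|)\le n^{-2},\qquad \E|v|_*^2\le16\beta^{-2}|v|^2 .
\end{equation}

\emph{The approximant.} Take $z_1,\dots,z_N$ from \eqref{eq:net}. Each coordinate $f=a_{m,s}$ is $\lambda$-Lipschitz for the Euclidean distance. Set
\[
S_s:=\min_{0\le i\le N}g_i,\qquad g_0:=\max_\M f,\qquad g_i(\mu):=f(z_i)+\lambda|\mu-z_i|_*\quad(i\ge1).
\]
Then $\min f\le S_s\le\max f$, so $S=(S_1,\dots,S_r)$ satisfies $|S|\le\sqrt rA\le R$. Fix $\mu$, and let $z$ be the nearest of the $z_i$. With probability at least $1-1/n$ we have $|\mu-z_i|_*\ge|\mu-z_i|$ for all $i$, and in that case $0\le S_s(\mu)-f(\mu)\le2\lambda|\mu-z|_*$. Hence, by \eqref{eq:net} and \eqref{eq:star},
\[
\E|S_s(\mu)-f(\mu)|^2\le64\lambda^2\beta^{-2}C_\M^2N^{-2/d}+\frac{4\Lambda^2}n\lesssim n^{-\frac2{2+d}}\log^2n .
\]
Summing over $s$ and integrating in $\mu$, we see that some choice of the indices gives the stated risk. Fix that choice.

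\emph{The network.} The first layer has the $2tN$ units $(\pm(\mu-z_i)_{\ell_j})_+$, with weights $\pm1$ and biases in $[-b,b]$. For each $s$, the number $y_i=2^{-q}g_i(\mu)$ is an affine function of the $2t$ units belonging to $z_i$, or a constant if $i=0$. All its coefficients are at most $\lambda/n\le\frac12$ in absolute value, because $2^q\ge nD$, $w_\ell\ge2\beta/\sqrt D$ and $\beta^2t\ge2$.

Now make $q$ rounds of the simultaneous update $y_i\leftarrow2\min\{y_{2i},y_{2i+1}\}$, with indices modulo $N+1$. After $j$ rounds, $y_i$ is $2^j$ times the minimum of the initial values with indices in $[2^ji,2^j(i+1))$. Since $2^q>N$, the final $y_0$ is $S_s(\mu)$. By the identity
\[
2\min\{y,y'\}=(y+y')_+-(-y-y')_+-(y-y')_+-(y'-y)_+,
\]
one round for all $s$ is one layer of $4r(N+1)\le8rN$ units, with parameters in $[-1,1]$. A unit has at most $4t+1$ nonzero parameters in the first round and $8$ in later rounds. Including the output layer, the network has $q+2$ layers and width at most $\max\{2tN,8rN\}\le rn_*$. As $t,q\ge2$, its number of nonzero parameters is at most
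\[
4tN+8rN(4t+1)+64rN(q-1)+4r\le64rN(t+q)\le rn_*q .
\]
Therefore $S\in\mathcal N$.
\end{proof}

\paragraph{$\bullet$ Statistical error.}
We use \eqref{eq:exp} again, this time for the losses at the training points.

\begin{lemma}[Statistical error]\label{lem:stat}
With $B=\kappa(p+D+1)$,
\[
\E\,\risk(\widehat a_m)\le2\inf_{S\in\mathcal N}\risk(S)+\frac{76R^2KL\log(nB)}n .
\]
\end{lemma}

\begin{proof}
Pad all hidden layers to width $p$ with zeros. On $\M$, the outputs of layer $j$ are bounded by $\kappa B^j$, by induction. Suppose that two networks of equal depth have parameters differing by at most $\delta$. The largest difference $e_j$ between their outputs at layer $j$ satisfies $e_j\le Be_{j-1}+\delta B^j$, so $e_j\le j\delta B^j$. For $\delta=(nLB^{L+1})^{-1}$, the two networks are thus uniformly within $1/n$ of each other, since $\sqrt r\le B$.

Label each network by its depth and by the integers $\lfloor\omega/\delta\rfloor$, where $\omega$ runs over its parameters. At most $K$ of these integers are nonzero, and each has at most $LB^2$ possible positions and $4\kappa/\delta$ possible values. Keeping one member of $\mathcal N$ for each label that occurs, we obtain a uniform $1/n$-net $\mathcal F\subset\mathcal N$ with
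\[
\#\mathcal F\le L\,(4nL^2B^{L+4})^K\le(nB)^{8KL}.
\]

For $S\in\mathcal F$, apply \eqref{eq:exp} to $Y_j=|S(\mu^j)-a_m(\mu^j)|^2/(4R^2)\in[0,1]$. This gives $\E e^{Z_S}\le1$ for $Z_S=\frac n{8R^2}(\risk(S)-2\risk_n(S))$. By Jensen's inequality,
\[
\E\max_{S\in\mathcal F}Z_S\le\log\sum_{S\in\mathcal F}\E e^{Z_S}\le8KL\log(nB).
\]
Replacing $\widehat a_m$ by its representative in $\mathcal F$ changes each of $\risk$ and $\risk_n$ by at most $4R/n$. Hence
\[
\E\,\risk(\widehat a_m)\le2\,\E\,\risk_n(\widehat a_m)+\frac{64R^2KL\log(nB)+12R}n .
\]
To finish, note that $R\ge1$ and that $\E\,\risk_n(\widehat a_m)\le\E\,\risk_n(S)=\risk(S)$ for every $S\in\mathcal N$.
\end{proof}

\paragraph{$\bullet$ Combining the estimates.}
It remains to insert the network sizes and to check the volume condition.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:coupling} and Lemma~\ref{lem:det} with $y=\widehat a_m(\mu)$, the bound \eqref{eq:main} follows from
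\[
\E\,\risk(\widehat a_m)\lesssim rR^2n^{-\frac2{2+d}}\log^3(nD).
\]
If $n<rn_0$, this holds because $\risk(\widehat a_m)\le4R^2\le4n_0rR^2/n$. Otherwise $n\ge n_0$ and $r\le n$. Then \eqref{eq:size} gives $\log(nB)\lesssim\log(nD)$ and $KL/n\lesssim rn^{-2/(2+d)}\log^2(nD)$, and Lemmas~\ref{lem:approx} and~\ref{lem:stat} give the claim.

For \eqref{eq:theta}, take points attaining $\Delta_r^{\rm cont}$ and move each to a nearest point of the corresponding selection set. Every matrix entry stays in $[-U,U]$ and changes by at most $\epsilon=L_\bPsi(h_\mu+h_x)$. Replacing the columns one at a time and using Hadamard's inequality, we find that the determinant changes by at most $r(\sqrt r\epsilon)(\sqrt rU)^{r-1}$. Its absolute value is therefore at least $\theta\Delta_r^{\rm cont}>0$. In particular the moved points are distinct, so they are among the candidates over which $I_\mu,J_x$ maximize the volume. This proves \eqref{eq:volume}.
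\end{proof}

\begin{remark}[Entrywise output bound]\label{rem:entry}
The theorem also holds if $\mathcal N$ is defined by $\max_s\sup_\M|S_s|\le R$. This class contains the network of Lemma~\ref{lem:approx}, and the remaining steps apply with $\sqrt rR$ in place of $R$, which multiplies $c_0$ by $r$. But $r\lesssim1$. Indeed, if $r\ge2$, then by \eqref{eq:net} with $N=r-1$ two selected points $\nu_s\ne\nu_{s'}$ lie within $2C_\M(r-1)^{-1/d}$ of each other. Since $a_{m,s}(\nu_s)=1$ and $a_{m,s}(\nu_{s'})=0$, we get $r\le1+(2C_\M^2\Lambda)^d$.
\end{remark}

\begin{remark}[The constant must depend on $R$]\label{rem:R}
Let $\M=[0,1]$ with $Q$ uniform, $\Omega=[-1,1]$, $\bar\rho=1$, and $\phi(\mu)=\phi=\frac1{10}\cos\pi x$ for all $\mu$. With $r=1$ and a fixed fine grid, the assumptions hold and $a_m\equiv1$. The map $S(\mu)=1+n^2(\mu-\max_j\mu^j)_+$ has zero empirical risk. It is computed, with parameters in $[-1,1]$, by $q$ hidden layers of four units, where each unit after the first layer sums the preceding four. So for $R=1+n^2$ and large $n$ it is an admissible $\widehat a_m$. Comparing second moments gives $W_2(\rho(\mu),\widehat\rho^{\,1}_{n,m}(\mu))\ge S(\mu)\|\phi'\|-2$, while
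\[
\E\int_0^1(S-1)^2\,d\mu=\frac{2n^4}{(n+1)(n+2)(n+3)}\longrightarrow\infty .
\]
The error is thus unbounded in $n$, whereas \eqref{eq:old} stays bounded for fixed $c$.
\end{remark}

\section{Conclusion and Discussion}\label{sec:conclusion}

The error bound of \cite{Yu} follows from an orthogonal splitting, an explicit minimum of cones, and one exponential inequality used twice. The argument works for any parameter law $Q$ and treats the vector-valued network directly. Its dependence on the ambient dimension is logarithmic.

\paragraph{Limitation and future directions.}
As in \cite{Yu}, the skeleton estimate in Assumption~\ref{as:rank} is a hypothesis, and the network is taken to minimize the empirical risk exactly. The cone construction uses only Lipschitz continuity, so it does not give the faster rates that \cite{Chen} obtains for smoother targets. It would be of interest to know whether coordinate sampling can remove the term $D/n$ in that setting too.

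\end{document}
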